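\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}}

\begin{document}
\title{Capacity for Noisy Half-Duplex Line and Tree Networks with Strong Links and Any Number of Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study half-duplex line and tree networks in which every node sends its own message to a common sink. The links are noisy, memoryless and free of interference, and a node listens to at most one neighbor at a time. We determine the capacity region, and show that it is the cut-set region, when all links that do not end at the sink are strong. A complex Gaussian link with an average power constraint is strong if its signal-to-noise ratio is at least $e$ (4.34 dB). A link without a cost constraint is strong if its capacity is at least two bits per use. Neither constant can be lowered in our theorem. In particular, for every first-hop signal-to-noise ratio below $e$, there is a Gaussian three-node line in which the cut-set bound is not achievable.
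\end{abstract}

\section{Introduction}
A half-duplex relay can convey information by choosing when to be silent \cite{kramer}. With one source this causes no conflict, because the relay's predecessor knows what is being forwarded and can therefore predict when the relay will listen. This leads to the capacity of degraded and two-hop half-duplex relay channels \cite{vwl,cardone,zlatanov}. For larger Gaussian networks, fixed schedules give approximations within a constant gap, e.g., for lines \cite{ezz1} and for networks in which a node points its receiver at one neighbor at a time \cite{ezz2}.

The problem changes when relays have messages of their own. A schedule that depends on such a message is unknown to the predecessor. The predecessor then transmits in slots where it is not heard, which wastes its energy and its own listening time. Earlier work on this conflict concerns noise-free links. Lutz, Hausl and K\"otter \cite{lhk} reached the cut-set bound when the relays' own rates are small enough (see also \cite{thesis}). Lutz, Kramer and Hausl \cite{lkh} treated lines with two sources, the second being the first or the last relay, and left all other positions open.

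In this paper, every node may be a source, the links may be noisy and different from each other, and the network may be any tree directed to the sink. The links do not interfere, and each node listens to at most one child at a time. Theorem~\ref{T1} gives the whole capacity region when every link that does not end at the sink is \emph{strong}. This condition is checked link by link and does not depend on the size of the network. For a complex Gaussian link with fading known at the receiver, it says that the geometric mean of the signal-to-noise ratio (SNR) is at least $e$. For a link without a cost constraint, it says that the capacity is at least two bits. Theorem~\ref{T2} shows that both constants are best possible.

The code is built outward from the sink. Given any code for the part of the network between a relay and the sink, we relabel the relay's messages so that a set of its silent slots depends only on a short key. The key is taken from data that one child has already delivered, so this child knows those slots at no cost in rate. A child with enough traffic learns all listening slots meant for it. A child with little traffic learns only some of them, but its subtree has little traffic too and needs little listening time. For strong links, one of these two cases always applies.

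We use the block Markov method of \cite{cover} and the placement of codewords into predicted listening slots from \cite{lhk,zlatanov}. In one case we also treat unpredicted slots as erasures, as \cite{lkh} does on the first link. Our converse for weak links shows in passing that \cite[Th.~2]{lkh} needs a correction (Remark~\ref{R3}).

\section{Network Model}
The nodes $0,\dots,m$ form a tree whose root is the sink $m$. Link $k$ leads from node $k<m$ to its parent $\pi(k)$. The set of children of $j$ is $\ch(j)$, and $\set{T}_k$ consists of $k$ and its descendants. A line network has $\pi(k)=k+1$. Logarithms are to base 2, and $h$ is the binary entropy function.

Link $k$ is a memoryless channel with input $X_k$ and output $Z_k$ on finite or, more generally, standard Borel alphabets. We regard $Z_k$ as a function of $X_k$ and a noise variable. The noise variables are independent over links and time. The input alphabet contains an idle symbol $\N$. There is a cost function $b_k\ge0$ with $b_k(\N)=0$, and a budget $P_k>0$. If $b_k\equiv0$, the link is \emph{cost-free} and its capacity is denoted by $C_k$. Peak constraints can be put into the alphabet.

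In each slot, node $j$ also selects a switch position $A_j\in\ch(j)\cup\{\emptyset\}$. The half-duplex constraint is that $A_j=\emptyset$ whenever $X_j\ne\N$. The node observes
\begin{equation}
Y_j=\begin{cases}Z_k,&\text{if }A_j=k\\ \emptyset,&\text{if }A_j=\emptyset.\end{cases}
\end{equation}
For a line with $Z_k=X_k$, this is equivalent to the model of \cite{lkh}.

Node $k<m$ has a message $W_k$ of rate $R_k$. The messages are independent uniform bit strings. In a code of length $n$,
\[
(X_{kt},A_{kt})=f_{kt}(W_k,Y_k^{t-1}),\qquad \sum_{t=1}^n b_k(X_{kt})\le nP_k,
\]
and the sink sets its switch from its past observations. The capacity region $\set{C}$ is the closure of the set of rate vectors for which the sink can decode all messages with vanishing average error probability. The traffic on link $k$ is
\[
S_k=\sum_{i\in\set{T}_k}R_i .
\]

Define
\[
c_k(a,x)=\sup\{I(X_k;Z_k):\ \Pr[X_k\ne\N]\le a,\ \E\, b_k(X_k)\le x\},
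\]
which we assume to be finite, and write $c_k(x)=c_k(1,x)$. This is the capacity under a duty cycle constraint, studied for Gaussian channels in \cite{zhang}. It is concave and nondecreasing. Let
\[
F_k(p,d)=p\,c_k(d/p,P_k/p),\qquad g_k(p)=F_k(p,p)=p\,c_k(P_k/p),
\]
with $F_k(0,d)=0$. Here $p$ is the fraction of time in which the parent listens to $k$, and $d$ is the fraction in which $k$ transmits. Monotonicity of $c_k$ gives
\begin{equation}
F_k(p,d)\le g_k(p),\qquad g_k(\theta p)\ge\theta g_k(p)\quad(0\le\theta\le1).
\label{scale}
\end{equation}
We call link $k$ \emph{strong} if it satisfies one of the following conditions.
\begin{itemize}
\item[(S1)] $g_k(p)\ge h(p)$ for all $0<p\le1/2$.
\item[(S2)] The link is cost-free and $C_k\ge2$.
\end{itemize}
For instance, a noise-free link with at least three transmission symbols satisfies (S2).

\section{Every Node is a Source}
Let $\set{R}$ be the closure of the set of nonnegative rate vectors for which there are $p_k,d_k\ge0$, with $d_m=0$, such that
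\begin{align}
S_k&\le F_k(p_k,d_k), && 0\le k<m,\label{link}\\
d_j+\sum_{k\in\ch(j)}p_k&\le1, && 0\le j\le m.\label{node}
\end{align}
These constraints are convex and have two variables per link.

\begin{theorem}\label{T1}
For arbitrary links, $\set{C}\subseteq\set{R}$. If every link that does not end at the sink is strong, then $\set{C}=\set{R}$.
\end{theorem}

\begin{remark}
The bounds (\ref{link}) come from the cuts $\set{T}_k$ alone. Hence, under the hypothesis of the theorem, $\set{C}$ is the cut-set region and all other cuts are redundant.
\end{remark}

A \emph{Gaussian link} has complex input, $\N=0$, $b_k(x)=|x|^2$ and output $Z_k=(G_k,G_kX_k+V_k)$. The noise is $V_k\sim\set{CN}(0,1)$. The gain $G_k$ is independent of input and noise, is i.i.d.\ over time, and has $\E|G_k|^2=1$. The SNR is $\Gamma_k=P_k|G_k|^2$. If $G_k=1$, we speak of an AWGN link.

\begin{corollary}\label{C1}
A Gaussian link is strong if and only if $\E\ln\Gamma_k\ge1$. Thus $\set{C}=\set{R}$ for every tree of Gaussian links in which this holds on all links that do not end at the sink.
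\end{corollary}
\begin{IEEEproof}
We have $c_k(x)=\E\log(1+|G_k|^2x)$, and so
\[
\frac{g_k(p)-h(p)}{p}=\E\log(p+\Gamma_k)-\frac{1-p}{p}\log\frac1{1-p}.
\]
The first term is at least $\E\log\Gamma_k$, and the subtracted term is at most $\log e$. Both bounds are approached as $p\to0$.
\end{IEEEproof}

The condition is $P_k\ge e$ for AWGN. For Rayleigh fading, the threshold is about 6.85 dB.

\begin{example}
For a three-node AWGN line with $P_0\ge e$ and any $P_1$, the capacity region is the closure of
\[
\bigcup_{0<p\le1}\left\{\begin{array}{l}R_0\le p\log(1+P_0/p)\\ R_0+R_1\le c_1(1-p,P_1)\end{array}\right\}.
\]
This is the Gaussian counterpart of \cite[Example 1]{lkh}. With a fixed schedule, the second bound would be $(1-p)\log(1+P_1/(1-p))$. By (\ref{onoff}) below, timing adds at least $h(p)-o(1)$ bits as $P_1\to\infty$.
\end{example}

\section{Proof of Theorem \ref{T1}}
\subsection{Achievability}
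We use the standard random coding theorem \cite{pw} in the following form. For a memoryless channel, an input law with $I(X;Z)<\infty$, and a rate below $I(X;Z)$, the expected error probability of an i.i.d.\ codebook tends to zero with its length.

The first lemma provides the key. It assumes nothing about the code to which it will be applied.

\begin{lemma}\label{L1}
Let a function $f$ on $\{0,1\}^\ell$ take at most $2^{\kappa'}$ values, where $\kappa'$ is an integer, and let $\kappa=\min(\kappa',\ell-1)$. There is an injection
\[
\phi:\{0,1\}^{\kappa}\times\{0,1\}^{\ell-1-\kappa}\to\{0,1\}^\ell
\]
such that $f(\phi(u,v))$ depends only on the \emph{key} $u$.
\end{lemma}
\begin{IEEEproof}
If $\kappa=\ell-1$, any injection works. Otherwise, cut each level set of $f$ into groups of size $2^{\ell-1-\kappa}$ and a smaller remainder. The remainders contain fewer than $2^{\ell-1}$ strings in total, so there are at least $2^\kappa$ full groups. Let $\phi(u,v)$ be element $v$ of group $u$.
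\end{IEEEproof}

Fix a rate vector satisfying (\ref{link}) and (\ref{node}). Subtrees without traffic can stay idle, so we assume $S_k>0$ for all $k$.

A \emph{stage} is a subtree that contains the sink and its children, and that contains all or none of the children of each of its nodes. Its leaves are its \emph{front nodes}. We regard a stage as a network in which a front node $k$ has target rate $S_k$ and every other node $k<m$ has target rate $R_k$. A front node receives nothing, so its codeword is a function of its message.

Suppose each front node $k$ is assigned a number $\sigma_k\in[0,1]$. The stage is \emph{realizable} if, for all $\rho\in(0,1)$ and $\epsilon>0$, it has codes of arbitrarily large length $n$ such that
\begin{itemize}
\item each rate is at least $\rho$ times its target,
\item the error probability is at most $\epsilon$,
\item every codeword of each front node $k$ has at least $\sigma_kn$ idle symbols.
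\end{itemize}

\begin{lemma}\label{L2}
Let $j$ be a front node of a realizable stage. For $k\in\ch(j)$, let $\alpha_k,\beta_k\ge0$, $\tau_k\in[0,\sigma_j]$ and $\sigma_k\in[0,1]$ satisfy
\begin{equation}
\sum_{k\in\ch(j)}(\alpha_k+\beta_k)\le1,\qquad \alpha_kh(\tau_k)\le S_k.
\label{key}
\end{equation}
Suppose also that each child $k$ satisfies one of the following.
\begin{itemize}
\item[(A)] $\beta_k=0$ and $S_k\le F_k(\alpha_k\tau_k,1-\sigma_k)$.
\item[(B)] Link $k$ is cost-free, $S_k\le(\alpha_k+\beta_k)\tau_kC_k$, and $\sigma_k\le\alpha_k(1-\tau_k)$.
\end{itemize}
Then adding the children of $j$, with the numbers $\sigma_k$, gives a realizable stage. The other front nodes keep their numbers.
\end{lemma}
\begin{IEEEproof}
Fix $\rho\in(0,1)$ and an integer $B$ with $B/(B+1)\ge\rho$. Choose integers $K,a_k,a_k'$ with
\[
\rho^4\alpha_k\le a_k/K\le\rho^3\alpha_k,\qquad \rho^4\beta_k\le a_k'/K\le\rho^3\beta_k .
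\]
Take a code for the given stage with parameters $\rho,\epsilon$ and large $n$. We call it the inner code. In it, node $j$ has $\ell\ge\rho nS_j$ message bits.

For each child $k$, let $f_k$ map a message of node $j$ to the first $\lfloor\tau_kn\rfloor$ idle positions of its codeword. This map takes at most $\binom{n}{\lfloor\tau_kn\rfloor}$ values. Lemma~\ref{L1} gives an injection $\phi_k$ with key length $\kappa_k\le nh(\tau_k)+o(n)$.

\textit{Frames:} The new code has $B+1$ frames, each made of $K$ blocks of length $n$. In each frame, child $k$ owns $a_k$ \emph{announced} blocks and $a_k'$ \emph{blind} blocks. By (\ref{key}), all these blocks can be chosen distinct.

\textit{Packets:} Child $k$ forms $B$ packets of $\lfloor\rho^2KnS_k\rfloor$ bits. In each packet, $\lceil\rho^5KnS_k\rceil$ bits are message bits and the rest are padding. Node $j$ forms its own packets in the same way, with $R_j$ in place of $S_k$. Padding bits are independent and uniform. They are part of the random code and are known to all nodes.

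\textit{Coding at node $j$:} In frame $i+1$, $1\le i\le B$, the old stage runs the inner code $K$ times. Node $j$ forwards packet $i$ of itself and of each child, and the other nodes use fresh messages in every run. Each block accepts a string $(u,v)$ of $\ell-1$ bits from node $j$. This string is mapped to an inner message by $\phi_k$ if child $k$ owns the block, and by any fixed injection if no child does.

The packet bits are assigned once each to fixed positions of these strings, as follows.
\begin{itemize}
\item The keys of the announced blocks of child $k$ are filled from the packet of child $k$. This is possible for large $n$, since $a_k\kappa_k\le\rho^3KnS_k+o(n)$ by (\ref{key}).
\item All other packet bits go to free positions. They fit because the packets have at most $\rho^2KnS_j\le K(\ell-1)$ bits in total.
\item Positions that are still free receive further padding.
\end{itemize}
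In a block owned by $k$, node $j$ listens to $k$ in the positions $f_k(\phi_k(u,v))$, where it is idle. In frame 1, the old stage is silent and node $j$ uses fixed listening sets of the same sizes. Thus child $k$ always knows the listening positions in its announced blocks.

\textit{Coding at child $k$:} In frame $i\le B$, the child sends the message bits of packet $i$ with a fresh i.i.d.\ codebook. It is idle in the last frame.
\begin{itemize}
\item In case (A), put $p=\alpha_k\tau_k$ and $d=1-\sigma_k$. Both are positive because $S_k>0$. Choose an input law with $\Pr[X_k\ne\N]\le d/p$, $\E\,b_k(X_k)\le P_k/p$ and $pI(X_k;Z_k)>\rho S_k$. The codeword is placed in the $a_k\lfloor\tau_kn\rfloor\le\rho^3Knp$ listening positions. A codeword with more than $Knd$ non-idle symbols, or with cost above $KnP_k$, is replaced by the idle word. We count this as an error. Its probability vanishes by the law of large numbers.
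\item In case (B), choose an input law with $I(X_k;Z_k)>\rho C_k$. The codeword occupies the listening positions of the announced blocks and all positions of the blind blocks. These make up at most a fraction $\alpha_k\tau_k+\beta_k\le1-\alpha_k(1-\tau_k)\le1-\sigma_k$ of the frame.
\end{itemize}
The child is idle elsewhere. All cost constraints and all idle fractions of the new stage therefore hold for every realization.

\textit{Decoding:} Node $j$ decodes the packets at the end of each frame. The sink decodes the inner messages and inverts the injections.

To bound the error probability, consider an ideal run in which node $j$ always forwards the correct packets. The real run agrees with it until node $j$ first decodes wrongly. In frame $i$ of the ideal run, the listening positions depend only on the packets numbered $i-1$ and on padding. They are independent of the children's current message bits, codebooks and noise. Given these positions, node $j$ sees an i.i.d.\ codebook of length $(a_k+a_k')\lfloor\tau_kn\rfloor$ through link $k$. In both cases,
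\[
\frac{a_k+a_k'}{K}\,\tau_k\,I(X_k;Z_k)>\rho^5S_k,
\]
so the decoding errors of node $j$ have probability $o(1)$.

In each block of the ideal run, the inner message of node $j$ is uniform on half of its message set and is independent of the other nodes' messages. That block therefore fails with probability at most $2\epsilon$. The total error probability is at most $2KB\epsilon+o(1)$, and some fixed choice of codebooks and padding does at least as well.

Since $K$ and $B$ do not depend on $\epsilon$, this probability can be made arbitrarily small. All rates are at least $\rho^6$ times their targets, and $\rho$ was arbitrary.
\end{IEEEproof}

\textit{Choice of the parameters:} Call a front node $j$ \emph{good} if there are numbers $p_k,d_k\ge0$, $k\in\set{T}_j\setminus\{j\}$, that satisfy (\ref{link}) and (\ref{node}) at these nodes and have $\sum_{k\in\ch(j)}p_k\le\sigma_j$. They need not be the numbers we started with. We claim that
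\begin{equation}
S_j\le1\ \text{ and }\ \sigma_j\ge S_j/2\quad\Longrightarrow\quad j\text{ is good}.
\label{light}
\end{equation}
Indeed, the links of the descendants of $j$ are strong. Under either (S1) or (S2), we have $g_k(p)\ge2p$ for $p\le1/2$. Hence $p_k=d_k=S_k/2$ satisfies (\ref{link}). The left side of (\ref{node}) at node $k$ is at most $S_k\le1$, and $\sum_{k\in\ch(j)}p_k\le S_j/2$.

We start with the stage formed by the sink and its children. The sink listens to child $k$ in $\lfloor\rho p_kn\rfloor$ fixed slots, and the child uses a point-to-point code as in case (A). This stage is realizable with $\sigma_k=1-d_k$, and its front nodes are good by (\ref{node}). No condition on these links is needed.

Now let $j$ be a good front node that has children in the full tree. Using the numbers that make it good, put
\[
\sigma=\sum_{k\in\ch(j)}p_k\le\sigma_j,\qquad\theta_k=p_k/\sigma>0.
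\]
We apply Lemma~\ref{L2} with $\alpha_k+\beta_k=\theta_k$, treating each child separately.

\textit{Case 1: $S_k\ge\theta_kh(\sigma)$.} Take
\[
\tau_k=\sigma,\qquad\alpha_k=\theta_k,\qquad\sigma_k=1-d_k.
\]
Then (\ref{key}) holds, and (A) is (\ref{link}). Node $k$ is good by (\ref{node}).

\textit{Case 2: $S_k<\theta_kh(\sigma)$ and link $k$ satisfies (S1).} Let $\tau_k\in(0,1/2)$ solve $\theta_kh(\tau_k)=S_k$. Then $\tau_k<\sigma$. Take $\alpha_k=\theta_k$ and $\sigma_k=1-\theta_k\tau_k$. Condition (\ref{key}) holds, and (A) follows from (\ref{scale}) and (S1):
\[
g_k(\theta_k\tau_k)\ge\theta_kg_k(\tau_k)\ge\theta_kh(\tau_k)=S_k.
\]
Since $S_k<1$ and $\sigma_k\ge1/2$, node $k$ is good by (\ref{light}).

\textit{Case 3: $S_k<\theta_kh(\sigma)$ and link $k$ satisfies (S2).} Here $S_k<\theta_k\le1$. Take
\[
\tau_k=\frac{S_k}{\theta_kC_k},\qquad\alpha_k=S_k,\qquad\beta_k=\theta_k-S_k,\qquad\sigma_k=\frac{S_k}2 .
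\]
We have $\tau_k\le\sigma$ because $S_k\le g_k(p_k)=p_kC_k$, and $\tau_k\le1/2$ because $C_k\ge2$. Thus (\ref{key}) and (B) hold. Node $k$ is good by (\ref{light}).

The enlarged stage is realizable and all its front nodes are good. After finitely many steps, the stage is the whole tree. Its front nodes are then the leaves, for which $S_k=R_k$. The rate vector is therefore achievable, and $\set{R}\subseteq\set{C}$ because $\set{C}$ is closed.

\begin{remark}
If $S_k\ge1$ on every link with traffic, only Case 1 occurs. Such solutions of (\ref{link}) and (\ref{node}) are achievable for arbitrary links.
\end{remark}

\subsection{Converse}
Consider a sequence of codes with vanishing error probability. Throughout, $\epsilon_n\to0$. Let $Q$ be an independent uniform time index, and let variables without a time index be taken at time $Q$. Put
\[
p_k=\Pr[A_{\pi(k)}=k],\qquad d_k=\Pr[X_k\ne\N].
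\]
The half-duplex constraint gives (\ref{node}).

Fix $k$ and let $j=\pi(k)$. Let $W$ collect the messages of $\set{T}_k$. Let $\Omega$ collect the messages and link noises of all nodes outside $\set{T}_k$. Set $\tilde Z_t=Z_{kt}$ if $A_{jt}=k$, and $\tilde Z_t=\emptyset$ otherwise. By induction on $t$, the inputs and switch positions outside $\set{T}_k$ at time $t$ are functions of $(\Omega,\tilde Z^{t-1})$, and the observations there are functions of $(\Omega,\tilde Z^t)$. Hence
\begin{align*}
n(S_k-\epsilon_n)&\stackrel{(a)}{\le}I(W;\tilde Z^n|\Omega)
\stackrel{(b)}{=}\sum_{t=1}^nI(W;\tilde Z_t|\Omega,\tilde Z^{t-1},A_{jt})\\
&\stackrel{(c)}{\le}\sum_{t=1}^nI(X_{kt};\tilde Z_t|A_{jt})
\stackrel{(d)}{\le}np_kI(X_k;Z_k|A_j=k)
\stackrel{(e)}{\le}nF_k(p_k,d_k),
\end{align*}
where
\begin{itemize}
\item (a) uses Fano's inequality and the independence of $W$ and $\Omega$,
\item (b) holds because $(\Omega,\tilde Z^{t-1})$ determines $A_{jt}$,
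\item (c) holds because link $k$ is memoryless,
\item (d) uses the concavity of mutual information in the input law,
\item (e) holds because, given $A_j=k$, the input has duty cycle at most $d_k/p_k$ and mean cost at most $P_k/p_k$.
\end{itemize}
The vector with entries $\max(R_k-\epsilon_n,0)$ thus lies in $\set{R}$, which is closed. \qed

\section{A Link is Weak}
For a three-node line, the complete cut-set region consists of the rates with
\begin{equation}
R_0\le I(X_0;Y_1|X_1),\qquad R_1\le I(X_1;Y_2|X_0),\qquad R_0+R_1\le I(X_1;Y_2)
\label{allcuts}
\end{equation}
for some joint law of $(X_0,X_1)$ that meets the cost constraints. Here the relay listens whenever it is idle. This region is contained in $\set{R}$.

\begin{theorem}\label{T2}
The conditions in Theorem~\ref{T1} are sharp in the following sense.
\begin{itemize}
\item[(i)] Consider a three-node line whose first link violates (S1) and has a strictly concave $c_0(x)$. If the second link is AWGN with sufficiently large SNR, then $\set{C}\ne\set{R}$.
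\item[(ii)] If the first link is Gaussian with $\E\ln\Gamma_0<1$ and the second is AWGN with sufficiently large SNR, then $\set{C}$ is strictly smaller than the complete cut-set region (\ref{allcuts}).
\item[(iii)] For every $C\in(1,2)$, there is a four-node line with $\set{C}\ne\set{R}$ whose links are cost-free, have finite alphabets, and have capacity at least $C$.
\end{itemize}
\end{theorem}

Thus, among links with a strictly concave capacity-cost function, (S1) is necessary and sufficient for Theorem~\ref{T1} to hold regardless of the links into the sink.

\section{Proof of Theorem \ref{T2}}
\subsection{A Bound at the Last Relay}
Consider a line network and let $j=m-1$. Unwanted observations can be discarded, so we may assume that the sink always listens and that node $j$ listens whenever it is idle. Let $L_t=1$ if $X_{jt}=\N$ and $L_t=0$ otherwise. Define $U_t=(L^{t-1},Y_j^{t-1})$, $U=(U_Q,Q)$ and
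\[
T=\Pr[L=1|U],\qquad p=\E T,\qquad\xi=\E\min(T,1-T).
\]
Let $J=J(U)$ be the mutual information of link $j-1$ when its input has the conditional law of $X_{j-1}$ given $U$.

\begin{lemma}\label{L3}
Every sequence of codes with vanishing error probability satisfies
\begin{align}
S_{j-1}&\le\E[TJ]+\epsilon_n,\label{in}\\
R_j&\le h(\xi)+I(X_j;Y_m|L)+\epsilon_n.\label{own}
\end{align}
\end{lemma}
\begin{IEEEproof}
Write $Z^n$ for the outputs of link $j-1$, whether heard or not. The pair $(X_{j-1}^n,Z^n)$ is independent of $W_j$. Fix a binary string $l^{t-1}$ and let $Z_l=(Z_i:i<t,\ l_i=1)$. The event $L^{t-1}=l^{t-1}$ is determined by $(W_j,Z_l)$. On this event, $U_t$ is equivalent to $Z_l$, and $L_t$ is a function of $(W_j,Z_l)$. Since $X_{j-1,t}$ and $W_j$ are independent given $Z_l$, we obtain the Markov chain $X_{j-1,t}-U_t-L_t$.

Let $W=(W_0,\dots,W_{j-1})$. Fano's inequality, memorylessness and this Markov chain give
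\begin{align*}
n(S_{j-1}-\epsilon_n)&\le I(W;Y_j^n|W_j)=\sum_tI(W;Y_{jt}|W_j,U_t,L_t)\\
&\le\sum_tI(X_{j-1,t};Y_{jt}|U_t,L_t)=n\E[TJ].
\end{align*}
Next, $U_t$ is a function of $(L^{t-1},Z^n)$, and the last link is memoryless. Therefore
\begin{align*}
n(R_j-\epsilon_n)&\le I(W_j;L^n,Y_m^n|Z^n)\le H(L^n|Z^n)+I(W_j;Y_m^n|L^n,Z^n)\\
&\le\sum_tH(L_t|U_t)+\sum_tI(X_{jt};Y_{mt}|L_t)\le n\,\E h(T)+nI(X_j;Y_m|L).
\end{align*}
Finally, $\E h(T)\le h(\xi)$ by the symmetry and concavity of $h$.
\end{IEEEproof}

\subsection{Parts (i) and (ii)}
By Corollary~\ref{C1}, the first link in (ii) meets the assumptions of (i). Fix $\sigma\in(0,1/2]$ with $g_0(\sigma)<h(\sigma)$, and put $x^*=P_0/\sigma$.

\textit{An outer bound:} Let $\mu+\lambda x$ be a supporting line of $c_0$ at $x^*$, and let $\Delta(x)=\mu+\lambda x-c_0(x)$. The function $c_0$ is nonnegative, nondecreasing and strictly concave. Hence $\lambda>0$, the function $\Delta\ge0$ is convex and vanishes only at $x^*$, and $\mu\ge\Delta(0)>0$. Put
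\[
\gamma=\min\{\lambda x^*/2,\ \Delta(x^*/2)\}>0,\qquad M=\E[b_0(X_0)|U].
\]
Distinguishing $M\ge x^*/2$ from $M<x^*/2$ gives
\[
\lambda(1-T)M+T\Delta(M)\ge\gamma\min(T,1-T).
\]
We have $J\le c_0(M)$, $\E M\le P_0$ and $g_0(\sigma)=\mu\sigma+\lambda P_0$. So (\ref{in}) yields
\begin{equation}
R_0-\epsilon_n\le\mu p+\lambda\E[TM]-\E[T\Delta(M)]\le g_0(\sigma)+\mu(p-\sigma)-\gamma\xi.
\label{first}
\end{equation}
For the second link, $I(X_1;Y_2|L)\le g_1(1-p)$, where $g_1(d)=d\log(1+P_1/d)$ is concave. Let $s=g_1'(1-\sigma)>0$, so that $s=\log P_1+O(1)$ as $P_1\to\infty$. Then (\ref{own}) yields
\begin{equation}
R_1-\epsilon_n\le h(\xi)+g_1(1-\sigma)-s(p-\sigma).
\label{second}
\end{equation}
Add $s/\mu$ times (\ref{first}) to (\ref{second}), and use $h(\xi)-z\xi\le\log(1+2^{-z})$. Every point of $\set{C}$ therefore satisfies
\begin{equation}
\frac{s}{\mu}\bigl(R_0-g_0(\sigma)\bigr)+R_1-g_1(1-\sigma)\le\log\bigl(1+2^{-s\gamma/\mu}\bigr).
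\label{plane}
\end{equation}
The constants $\mu$ and $\gamma$ do not depend on $P_1$, so the right side is exponentially small in $s$.

\textit{Part (i):} Let $\Pr[L=1]=\sigma$. Put $X_1=0$ if $L=1$, and let $X_1\sim\set{CN}(0,P_1/(1-\sigma))$ otherwise. Comparing $|Y_2|^2$ with $\sqrt{P_1}$ estimates $L$ with error probability at most $P_1^{-1/2}$. For $P_1\ge4$, we obtain
\begin{equation}
H(L|Y_2)\le h(P_1^{-1/2}),\qquad I(X_1;Y_2)\ge g_1(1-\sigma)+h(\sigma)-h(P_1^{-1/2}).
\label{onoff}
\end{equation}
Taking $p_0=d_0=\sigma$, $p_1=1$ and $d_1=1-\sigma$ shows that, for large $P_1$, the point
\[
R_0=g_0(\sigma),\qquad R_1=g_1(1-\sigma)+\tfrac12\bigl(h(\sigma)-g_0(\sigma)\bigr)
\]
lies in $\set{R}$. It violates (\ref{plane}) for large $P_1$.

\textit{Part (ii):} Keep $L$ and $X_1$ as above. Let $\tilde X\sim\set{CN}(0,x^*)$ be independent of them, let $\delta=s^{-2}$, and choose $r=O(\delta)$ with $\Pr[|\tilde X|^2\le r]=\delta$. Put $X'=0$ if $|\tilde X|^2\le r$, and $X'=\tilde X$ otherwise. Set $X_0=LX'$. Both power constraints hold.

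Fix a value $G$ of the gain. Let $\nu$ and $\nu'$ be the laws of the received signal for the inputs $\tilde X$ and $X'$. In nats,
\[
D\bigl(\set{CN}(Gx,1)\,\|\,\nu\bigr)=\ln(1+|G|^2x^*)+\frac{|G|^2(|x|^2-x^*)}{1+|G|^2x^*}.
\]
The mutual information for the input $X'$ is the mean of this expression minus $D(\nu'\|\nu)$. We have $\E|X'|^2\ge x^*-\delta r$. Convexity of divergence gives $D(\nu'\|\nu)\le|G|^2\E|X'-\tilde X|^2\le|G|^2\delta r$. Averaging over the gain,
\[
I(X_0;Y_1|X_1)\ge g_0(\sigma)-2\sigma\delta r\log e=g_0(\sigma)-O(s^{-4}).
\]
The event $X_0=0$ occurs together with $L=1$ with probability $\sigma\delta$, and together with $L=0$ with probability $1-\sigma$. Since $h(z)\ge2\min(z,1-z)$, we get $H(L|X_0)\ge2\sigma\delta$. Hence, for large $P_1$,
\[
I(X_1;Y_2|X_0)\ge g_1(1-\sigma)+H(L|X_0)-H(L|Y_2)\ge g_1(1-\sigma)+\sigma s^{-2}.
\]
Consider the point
\[
R_0=g_0(\sigma)-2\sigma\delta r\log e,\qquad R_1=g_1(1-\sigma)+\sigma s^{-2}.
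\]
For large $P_1$ it satisfies the first two bounds in (\ref{allcuts}), and also the third by (\ref{onoff}) and $g_0(\sigma)<h(\sigma)$. The left side of (\ref{plane}) equals $\sigma s^{-2}-O(s^{-3})$, which eventually exceeds the right side.

\subsection{Part (iii)}
Let $m=3$. Links 0 and 1 have 16 transmission symbols. A transmission symbol is erased with probability $\eta=1-C/4$ and is otherwise received correctly. The idle symbol always produces an erasure.

Let $\nu$ be the output law for a uniform transmission symbol. The output law of each transmission symbol has divergence $C$ from $\nu$, and that of $\N$ has divergence $\log(1/\eta)<1$. So these links have capacity $C$. With $\Theta=\Pr[X_1\ne\N|U]$, we also get
\[
J\le C-(C-1)(1-\Theta).
\]
Link 2 is noise-free with four transmission symbols.

The point $(R_0,R_1,R_2)=(C/2,\,0,\,2-C/2)$ lies in $\set{R}$, as seen by taking $p_2=1$ and $p_0=p_1=d_0=d_1=d_2=1/2$. Suppose it is achievable. Pass to a subsequence of codes along which all expectations below converge, and work with their limits.
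\begin{itemize}
\item The last link gives $2\le H(X_2)\le h(p)+2(1-p)$, so $p\le1/2$.
\item By (\ref{in}), $C/2\le pC-(C-1)\E[T(1-\Theta)]$. Hence $p=1/2$ and $\E[T(1-\Theta)]=0$.
\item The converse of Theorem~\ref{T1} for link 0 gives $C/2\le(1-\E\Theta)C$. Thus $\E\Theta\le1/2=\E[T\Theta]$, and so $\E[(1-T)\Theta]=0$.
\end{itemize}
Since $\min(T,1-T)\le T(1-\Theta)+(1-T)\Theta$, we have $\xi=0$. Now (\ref{own}) gives $R_2\le2(1-p)=1$, which contradicts $C<2$. \qed

\begin{remark}\label{R3}
The same argument shows that the region stated in \cite[Th.~2]{lkh} is too large in general. Take $m=3$, noise-free links with alphabet $\{0,1,\N\}$, and
\[
R_0=0.6\log3,\qquad R_1=0,\qquad R_2=h(0.4)+0.4-R_0\approx0.420.
\]
Let $X_2$ take the values $0,1,\N$ with probabilities $0.2,0.2,0.6$. Let $X_1$ be uniform when $X_2=\N$ and idle otherwise, and let $X_0$ be independent and uniform. Then $H(Y_1|X_1)=H(Y_2|X_2)=H(Y_3|X_1)=0.6\log3$ and $H(Y_3)=R_0+R_2$. So the point lies in the region of \cite{lkh}, with $X_1$ as the auxiliary variable.

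If the point were achievable, the last link would force $p\le0.6$. Pinsker's inequality gives $J\le h(\Theta)+\Theta\le\log3-2(\Theta-2/3)^2$. By (\ref{in}), $p=0.6$ and $\E[T|\Theta-2/3|]=0$. Link 0 gives $\E\Theta\le0.4=\E[T\Theta]$, so $\E[(1-T)\Theta]=0$. Since $T|\Theta-2/3|+(1-T)\Theta\ge\frac23\min(T,1-T)$, we get $\xi=0$. Then (\ref{own}) gives $R_2\le0.4$, a contradiction.

The gap in \cite{lkh} lies in the decoding step at the last relay. The competing codewords are drawn conditionally on an auxiliary sequence that this relay knows, so the error exponent must be conditioned on that variable too.
\end{remark}

\section{Discussion}
For strong links, a half-duplex tree needs no exchange of scheduling information to reach the cut-set bound. The data that a child delivers can determine enough of its parent's schedule. The constant $e$ arises when the parent listens rarely. Naming a fraction $p$ of the slots takes about $p\log(e/p)$ bits per use, while a complex AWGN link delivers about $p\log(P/p)$ bits per use through them.

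We have not determined the capacity region for weak links. These include noise-free links with one or two transmission symbols, and real-valued Gaussian links under an average power constraint, which violate (S1) at every SNR. Theorem~\ref{T2} uses an unfavorable next link, so particular networks with weak links may still reach $\set{R}$. Lines whose links all have the same SNR below $e$ are a natural case to examine. Our proof also needs each node to have one parent and to listen to one child at a time, and its nested frames cause a large delay.

\end{document}
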